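# Worst-case accuracy of the threshold approximation for LRU caches with independent requests

Claude

*Autonomous unpublished manuscript*

**Abstract**

An LRU cache of size $k$ holds an order sample of the items, and under periodic requests it holds exactly a priority sample. Its hit ratio is routinely computed by the characteristic time approximation of R. Fagin [F] and of H. Che, Y. Tung and Z. Wang [CTW], which replaces the cache by threshold sampling of expected size $k$. We determine the worst-case error of this approximation over all catalogue sizes and all popularities, for unit-size items with independent stationary request streams. For Poisson streams it is $(2/27+o(1))(\ln k)/k$. For streams whose gaps have decreasing failure rate, a standard model of bursty traffic, it is $1/\sqrt{2\pi k}+O(1/k)$. For both classes, the threshold cache of expected size $k+1$ is never worse than LRU of size $k$, and a Gaussian smoothing of the approximation has relative error $O(1/k)$.

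## 1 Notations

Let $A_1,\dots,A_n$ be independent positive random variables, called *ages*, with continuous distribution functions $F_1,\dots,F_n$. Fix an integer $1\le k<n$. Define

$$\mu(t)=\sum_{i=1}^n F_i(t),\qquad t(x)=\sup\{t\ge 0:\mu(t)\le x\}\quad(x\ge0),$$

and put $t(x)=0$ for $x<0$. Every distribution function has value 1 at $t=\infty$. We write

$$p_i(x)=F_i(t(x)),\qquad V(x)=\sum_{i=1}^n p_i(x)(1-p_i(x)).$$

The $p_i$ are non-decreasing, and they sum to $x$ when $0\le x\le n$. Hence, on this interval,

$$|V(x)-V(y)|\le|x-y|,\qquad V(x)\le\min(x,n-x).\tag{1}$$

Let $Z$ be standard normal, with distribution function $\Phi$. We set

$$v=V(k),\qquad Y=k+\sqrt v\,Z,\qquad U=\ln\frac{k}{\max(v,1)}.$$

Thus $0\le U\le\ln k$. The $j$-th smallest age is $T_j$, and $X_j=\mu(T_j)$. The $k$-th smallest of the ages other than $A_i$ is $\theta_i$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

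## 2 The LRU cache

The *order sample* of size $k$ consists of the $k$ items of smallest age. Since $\theta_i$ is independent of $A_i$, item $i$ belongs to it with probability $\pi_i=E F_i(\theta_i)$.

An LRU cache of size $k$ stores the $k$ most recently requested items. By a *traffic* we mean $n$ independent request streams. The $i$-th is a simple stationary point process, almost surely non-empty, with rate $0<\lambda_i<\infty$. We scale time so that $\sum_i\lambda_i=1$. Let $G_i$ be the distribution function of the gap between a typical request for $i$ and the previous one. Successive gaps need not be independent.

By the Palm inversion formula [BB], the time $A_i$ since the last request for $i$ has distribution function

$$F_i(t)=\lambda_i\int_0^t(1-G_i(s))\,ds.$$

The content of the cache is the order sample of these ages. A request for $i$ is a hit when the preceding gap is at most $\theta_i$. The *hit ratio* is therefore

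$$L=\sum_{i=1}^n\lambda_i\,E\,G_i(\theta_i).$$

Three kinds of traffic will concern us.

1. *Periodic traffic*, with uniformly random phases. Here $1/A_i$ is the priority of an item of weight $\lambda_i$, so the cache is the priority sample of N. Duffield, C. Lund and M. Thorup [DLT].
2. *Poisson traffic*, or the independent reference model. Here $F_i(t)=G_i(t)=1-e^{-\lambda_it}$, and the cache is a successive weighted sample without replacement.
3. *DFR (decreasing failure rate) traffic*, in which every $1-G_i$ is positive and log-convex. This includes Poisson traffic, gaps that are mixtures of exponentials, and Weibull or gamma gaps of shape at most 1.

B. Rosén [R1, R2] developed the asymptotic theory of the probabilities $\pi_i$. Our first theorem locates them for every input.

**Theorem 1.** *(a) For all independent ages with continuous distributions,*
$$\sum_{i=1}^n|\pi_i-E\,p_i(Y)|\le C.$$
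*(b) For exponential ages, $\sum_i|\pi_i-p_i(k)|\le C(1+U)$. The supremum of this sum over all $n$ and all rates is $\Theta(\ln k)$.*

## 3 The threshold cache

A threshold cache, also called a TTL cache, keeps each item for a fixed time after its last request. When this time is $t(x)$, with $0\le x\le n$, the items are present independently and their expected number is $x$. Its hit ratio is

$$h(x)=\sum_{i=1}^n\lambda_iG_i(t(x)).$$

This formula also gives $h(x)=0$ for $x<0$ and $h(x)=1$ for $x\ge n$. The characteristic time approximation is the estimate $L\approx h(k)$. It is the standard way to analyze LRU; see [GLM, PIC] for its uses and [Be] for its history.

Under periodic traffic the threshold cache is threshold sampling. M. Szegedy [S] proved that, for every weight sequence, one extra sample lets priority sampling match the variance of threshold sampling. We ask for a comparison of hit ratios that likewise holds for every input.

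Fagin [F] proved that the approximation is asymptotically exact along certain families of popularities. C. Fricker, P. Robert and J. Roberts [FRR] explained its accuracy through a normal approximation to the number of distinct items requested in a given time. B. Jiang, P. Nain and D. Towsley [JNT] proved convergence for independent stationary streams under regularity assumptions, with rates no better than order $k^{-1/2}$. F. Olmos, C. Graham and A. Simonian [OGS] obtained a large-cache expansion for a Poisson cluster model. We know of no earlier bound below order $k^{-1/2}$ that covers all popularities, and of no determination of the worst case.

The idea of refining the approximation by a normal law is due to [FRR]. We prove uniform error bounds for the following version of it.

**Theorem 2.** *For every traffic, $|L-Eh(Y)|\le C/\sqrt v$. For every DFR traffic,*
$$|L-Eh(Y)|\le C\,h(k)/k.$$

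Without smoothing, the error can approach $1/2$ even when $v$ is large (Section 9). For DFR traffic this cannot happen.

**Theorem 3.** *For every DFR traffic,*
$$\Big(1-\frac{\sqrt{v/(2\pi)}+C}{k}\Big)h(k)\ \le\ L\ \le\ h(k+1)\ \le\ \Big(1+\frac1k\Big)h(k).$$
*The supremum of $|L-h(k)|$ over all $n$ and all DFR traffic is $1/\sqrt{2\pi k}+O(1/k)$.*

Our main result concerns the independent reference model.

**Theorem 4.** *For every Poisson traffic,*
$$\Big(1-\frac{\frac2{27}U+C\ln(U+2)}{k}\Big)h(k)\ \le\ L\ \le\ \Big(1+\frac1k\Big)h(k).$$
*As $k\to\infty$, the supremum of $|L-h(k)|$ over all $n$ and all Poisson traffic is*
$$\Big(\frac2{27}+o(1)\Big)\frac{\ln k}{k}.$$

The logarithm requires a steep drop in popularity near rank $k$.

**Consequence 1.** *Consider Poisson traffic with $\lambda_1\ge\dots\ge\lambda_n$, $n\ge2k$ and $\lambda_{\lceil k/2\rceil}\le\beta\lambda_{2k}$. Then $|L-h(k)|\le C\beta\,h(k)/k$. For Zipf's law with exponent $\alpha\ge0$ one may take $\beta=4^\alpha$.*

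Indeed, $p_{2k}(k)\le1/2$, so $1-p_i(k)\ge2^{-\beta}$ for $i\ge\lceil k/2\rceil$. The $p_i(k)$ in this range sum to at least $k/2$. Hence $v\ge2^{-\beta-1}k$ and $U\le(\beta+1)\ln2$, and Theorem 4 applies.

We have not computed the constants $C$. The upper bounds on $L$ and Remark 1 below are explicit for every $k$. Dependent streams and unequal item sizes are not treated.

## 4 Two common thresholds

Conditioning on the threshold set by the other items is the usual device in this subject [DLT, CTW]. We bracket all $n$ of these thresholds between two order statistics.

**Lemma 1.** *Let $c_i\ge0$, let $\varphi_i:[0,\infty]\to[0,1]$ be non-decreasing, and put $g(x)=\sum_ic_i\varphi_i(t(x))$. Then*
$$Eg(X_k)\ \le\ \sum_ic_iE\varphi_i(\theta_i)\ \le\ Eg(X_{k+1}).$$

**Proof:** We have $T_k\le\theta_i\le T_{k+1}$ for every $i$. Almost surely no age lies in a non-degenerate closed interval on which $\mu$ is constant. Hence $T_j=t(X_j)$ almost surely, and monotonicity gives the claim. ∎

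For $I\subseteq\{1,\dots,n\}$ put $g_I=\sum_{i\in I}p_i$. This function is non-decreasing and 1-Lipschitz on the real line. Lemma 1 gives

$$Eh(X_k)\le L\le Eh(X_{k+1}),\qquad Eg_I(X_k)\le\sum_{i\in I}\pi_i\le Eg_I(X_{k+1}).\tag{2}$$

The next lemma reads off an expected threshold from the fixed sample size, in the spirit of [DFMSZ].

**Lemma 2.** *$EX_{k+1}\le k+1$.*

**Proof:** This is trivial if $k+1=n$. Otherwise apply (2) to the sample of size $k+1$, with $I$ the set of all items. Then $g_I(x)=x$ on $[0,n]$, and the inclusion probabilities sum to $k+1$. ∎

## 5 Normal approximation

On the scale given by $\mu$, both thresholds are within bounded Wasserstein distance of $Y$, whatever the distributions of the ages. We use the non-uniform Berry–Esseen theorem of A. Bikelis [Bi] (see also [CS]): if $\xi_1,\dots,\xi_n$ are independent and centered, with total variance $\sigma^2>0$, then for all real $z$,

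$$\Big|P\Big(\sum_i\xi_i\le\sigma z\Big)-\Phi(z)\Big|\le\frac{C\sum_iE|\xi_i|^3}{\sigma^3(1+|z|^3)}.\tag{3}$$

**Lemma 3.** *For $j\in\{k,k+1\}$ let $\Delta_j(x)=|P(X_j\le x)-P(Y\le x)|$. Then $\int\Delta_j(x)\,dx\le C$. If $v>0$, then also $\sup_x\Delta_j(x)\le C/\sqrt v$.*

**Proof:** For $0\le x<n$ let $N_x$ count the ages that are at most $t(x)$. It has mean $x$ and variance $V(x)$, and $X_j\le x$ exactly when $N_x\ge j$. Write $y=x-k$. Then

$$P(X_j\le x)\le P(|N_x-x|\ge|y|)\ \text{ if } y<0,\qquad P(X_j>x)\le P(|N_x-x|\ge|y|)\ \text{ if } y>0.\tag{4}$$

For $x$ outside $[0,n)$ the corresponding tail probability is zero.

Suppose first that $|y|\ge\max(1,v/2)$. By (1), $V(x)\le3|y|$. The fourth central moment of $N_x$ is at most $3V(x)^2+V(x)$, so the probabilities in (4) are at most $30/y^2$. The corresponding tail of $Y$ is at most $3v^2/y^4\le12/y^2$. Thus $\Delta_j(x)\le30/y^2$ in this range. This proves the lemma when $v\le2$.

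It remains to treat $v>2$ and $|y|<v/2$. By (1), we have $0<x<n$ and $v/2\le V(x)\le3v/2$. Put

$$s=\frac y{\sqrt v},\qquad z=\frac{x-j}{\sqrt{V(x)}}.$$

Apply (3) to $\xi_i=p_i(x)-1_{A_i\le t(x)}$. As $|\xi_i|\le1$, we obtain

$$|P(X_j\le x)-\Phi(z)|\le\frac{C}{\sqrt v\,(1+|z|^3)}.$$

Next,

$$\Big|\frac{y}{\sqrt{V(x)}}-s\Big|\le|s|\,\frac{|v-V(x)|}{V(x)}\le\frac{2s^2}{\sqrt v},\qquad 0\le\frac{j-k}{\sqrt{V(x)}}\le\sqrt{\frac2v}\le1.$$

Hence $|z-s|\le(2+2s^2)/\sqrt v$, and every point between $z$ and $s$ has absolute value at least $|s|/2-1$. The mean value theorem for $\Phi$ now gives

$$\Delta_j(x)\le\frac{C}{\sqrt v\,(1+|s|^3)}.$$

Since $dx=\sqrt v\,ds$, both claims follow. ∎

If $g$ is non-decreasing with values in $[0,1]$, then its superlevel sets are half-lines, so

$$|Eg(X_j)-Eg(Y)|\le\sup_x\Delta_j(x).\tag{5}$$

If $g$ is bounded, non-decreasing and absolutely continuous, integration by parts gives

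$$|Eg(X_j)-Eg(Y)|\le\int\Delta_j(x)\,g'(x)\,dx.\tag{6}$$

**Proof of Theorem 1(a):** By (2), (6) and Lemma 3, $|\sum_{i\in I}\pi_i-Eg_I(Y)|\le C$ for every $I$. Apply this to $I=\{i:\pi_i>Ep_i(Y)\}$ and to its complement. ∎

## 6 Properties of $h$

**Lemma 4.** *For DFR traffic, $h$ is continuous on the real line and concave on $[0,\infty)$.*

**Proof:** The function $\mu'=\sum_i\lambda_i(1-G_i)$ is a sum of log-convex functions, so it is log-convex. It is continuous, equals 1 at zero and tends to 0 at infinity. On $[0,n)$ we have $h(x)=1-\mu'(t(x))$, so $h$ is continuous.

For $0<x<n$ we have $t'(x)=1/\mu'(t(x))$. The right derivative of $h$ at $x$ is therefore the right derivative of $-\ln\mu'$ at $t(x)$. It is non-negative and non-increasing in $x$. Extending $h$ by the constant 1 beyond $n$ preserves concavity. ∎

Since $h(0)=0$, for DFR traffic the ratio $h(x)/x$ is non-increasing on $(0,\infty)$, and

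$$h'(x)\le\frac{h(x)}x\quad(x>0),\qquad h(x)\ge h(k)\,\frac{\min(x,k)}{k}\quad(x\text{ real}).\tag{7}$$

Here $h'$ denotes the right derivative.

## 7 The bounds of Theorems 2 and 3

For every traffic, $F_i(t)>0$ when $t>0$. As $k<n$, this implies $v>0$. The first claim of Theorem 2 now follows from (2), (5) and Lemma 3.

Let the traffic be DFR. We split the integral in (6), with $g=h$, at $k/2$.

- For $x\ge k/2$, inequality (7) gives $h'(x)\le2h(k)/k$. By Lemma 3 this range contributes at most $Ch(k)/k$.
- For $x<k/2$, Chebyshev's inequality, (1) and (4) give $P(X_j\le x)\le2/k$ and $P(Y\le x)\le4/k$. This range contributes at most $(4/k)\,h(k/2)\le4h(k)/k$.

Together with (2), this proves Theorem 2.

For the upper bound of Theorem 3, combine (2), Jensen's inequality and Lemma 2:

$$L\le Eh(X_{k+1})\le h(EX_{k+1})\le h(k+1)\le(1+1/k)\,h(k).$$

For the lower bound, (7) gives

$$Eh(Y)\ge h(k)\Big(1-\frac{E(k-Y)^+}{k}\Big)=h(k)\Big(1-\frac{\sqrt{v/(2\pi)}}{k}\Big),$$

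and Theorem 2 completes the estimate. Since $v\le k$ and $h(k)\le1$, we get $|L-h(k)|\le1/\sqrt{2\pi k}+C/k$. The matching example is in Section 9.

**Remark 1.** Cantelli's inequality gives $P(X_k\le k-y)\le k/(k+y^2)$ for $y>0$. Integrating, and using (2) and (7), we obtain the explicit bound $L\ge\big(1-\frac{\pi}{2\sqrt k}\big)h(k)$ for every DFR traffic.

## 8 The curvature of $h$

In this section the traffic is Poisson. We show that the variance $V$ and the curvature of $h$ cannot both be large.

**Lemma 5.** *Let $0<x<n$ and $W=\ln(x/V(x))$. Then*
$$V(x)\,|h''(x)|\le\frac{h(x)}{x}\Big(\frac4{27}W+C\ln(W+2)\Big).$$
*Moreover, $V(x)\,|g_I''(x)|\le C(1+W)$ for every $I$.*

**Proof:** Write $t=t(x)$, $u_i=\lambda_it$ and $m=\sum_iu_ie^{-u_i}$. Introduce two probability distributions on the items:

$$\nu_i=\frac{u_ie^{-u_i}}{m},\qquad\omega_i=\frac{1-e^{-u_i}}{x}.$$

We regard $u$ as a random variable under either of them. Since $du_i/dx=u_i/m$, we have $p_i'=\nu_i$ and $\nu_i'=\nu_i(E_\nu u-u_i)/m$. As $h=\sum_i\lambda_ip_i$, it follows that

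$$h'=\frac{E_\nu u}{t},\qquad h''=-\frac{\mathrm{Var}_\nu u}{tm},\qquad|g_I''|\le\frac{E_\nu u}{m}.\tag{8}$$

Also $V/m=E_\nu\phi(u)$, where $\phi(u)=(1-e^{-u})/u\le1$. Thus $V\le m\le x$, and $W_0=\ln(x/m)$ lies in $[0,W]$.

Put $a=E_\omega u=t\,h(x)/x$. By (7) and (8), $a\ge E_\nu u$. By Jensen's inequality,

$$\frac mx=E_\omega\frac{u}{e^u-1}\ge E_\omega e^{-u}\ge e^{-a}.$$

We have shown that

$$a\ge\max(E_\nu u,\ W_0).\tag{10}$$

We now truncate $u$ at $R=W_0+2\ln(W_0+2)+2$. Note that $2\le R\le2(W_0+2)$, and that $u^2/(e^u-1)$ decreases for $u\ge2$. If $u_i>R$, then

$$\frac{\nu_iu_i}{\omega_i}=\frac{e^{W_0}u_i^2}{e^{u_i}-1}\le\frac{e^{W_0}R^2}{e^R(1-e^{-2})}\le\frac4{e^2-1}<1.$$

Therefore

$$E_\nu[u\,1_{u>R}]\le1,\qquad E_\nu[u^2\,1_{u>R}]\le a.\tag{11}$$

In particular $E_\nu u\le R+1$. With (8) and $V\le m$, this proves the claim about $g_I$.

Let $\bar u=\min(u,R)$, and write $E_\nu\bar u=Rz$ with $0<z\le1$. A variable in $[0,R]$ with this mean has variance at most $R^2z(1-z)$. By (11),

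$$\mathrm{Var}_\nu u\le E_\nu(u-Rz)^2\le R^2z(1-z)+a.$$

The function $\phi$ is decreasing and convex, with $\phi(0)=1$ and $\phi(R)\le1/R$. Hence $\phi(u)\le1-\bar u/R+1/R$, and so

$$V/m\le\min(1,\ 1-z+1/R).$$

By (8), $V|h''|=K\,h(x)/x$, where

$$K=\frac Vm\cdot\frac{\mathrm{Var}_\nu u}{a}\le1+\frac{R^2z(1-z)\min(1,\ 1-z+1/R)}{a}.$$

If $W_0\le1$, we use $a\ge Rz$ from (10) and obtain $K\le1+R\le C$. If $W_0>1$, we use $a\ge W_0$, together with $z(1-z)^2\le4/27$ and $z(1-z)\le1/4$:

$$K\le1+\frac{\frac4{27}R^2+\frac14R}{W_0}\le\frac4{27}W_0+C\ln(W_0+2).$$

Since $W_0\le W$, the lemma follows. ∎

## 9 The worst cases

Rescaling time changes none of $L$, $h$, $v$ and $\pi_i$, so in this section we do not normalize the rates.

**Periodic traffic.** Take $r$ items of period 1 and $2b$ items of period 2, and let $k=r+b$. Then $t(k)=1$, $v=b/2$ and $h(k)=r/(r+b)$. Requests for items of period 2 always miss. A request for an item of period 1 hits exactly when at most $b$ items of period 2 were requested in the last unit of time. Hence

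$$L=h(k)\,P(\mathrm{Bin}(2b,1/2)\le b).$$

As $b$ and $r/b$ tend to infinity, $h(k)-L\to1/2$.

**DFR traffic.** Let $q=k/n$ and $\varepsilon>0$. Give every item the age distribution

$$F(t)=q(1-e^{-t})+(1-q)(1-e^{-\varepsilon t}).$$

It arises from a stationary renewal stream with $1-G=F'/F'(0)$, which is log-convex. Let $\varepsilon\to0$ with $n$ fixed. Then $1-G(t)\to e^{-t}$ uniformly in $t$. The equation for $t(k)$ reads $qe^{-t}=(1-q)(1-e^{-\varepsilon t})$, so $t(k)\to\infty$ and $h(k)\to1$.

Each age is exponential of rate 1 with probability $q$, and of rate $\varepsilon$ otherwise. Let $B\sim\mathrm{Bin}(n-1,q)$ count the ages of the first kind among items $2,\dots,n$. Given $B\ge k$, the variable $e^{-\theta_1}$ converges to the $k$-th largest of $B$ independent uniforms. Given $B<k$, it converges to zero. Thus

$$1-L\to E\,\frac{(B+1-k)^+}{B+1}.$$

Now let $n\to\infty$. With $N$ Poisson of mean $k$, the right-hand side tends to

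$$\frac{E(N-k)^+}{k}=\frac{k^ke^{-k}}{k!}=\frac1{\sqrt{2\pi k}}+O(k^{-3/2}).$$

This completes the proof of Theorem 3. The same constant is familiar from the correlation gap of uniform matroids [Y].

**Poisson traffic.** Define the Taylor remainder

$$D(x)=h(k)+h'(k)(x-k)-h(x).$$

Since $EY=k$, Theorem 2 gives

$$|h(k)-L-ED(Y)|\le C\,h(k)/k.\tag{12}$$

**Lemma 6.** *There is a sequence of Poisson traffics, one for each large $k$, with $h(k)-L\ge(\frac2{27}-o(1))\frac{\ln k}{k}$. After normalization, their largest rate is $(1+o(1))/k$.*

**Proof:** Let $b=\lceil(\ln k)^4\rceil$. Take $k-b$ heavy items of rate $\ell>1$ and $k$ light items of rate $\delta$, where

$$(k-b)\,\ell e^{-\ell}=\frac b2,\qquad k(1-e^{-\delta})=b+\frac{b}{2\ell}.$$

Then $\mu(1)=k$. Writing $\sim$ for asymptotic equality as $k\to\infty$, we have $\ell\sim\ln k$, $k\delta\sim b$ and $v\sim b$. The total rate is $\Lambda\sim k\ell$, which gives the claim about the largest rate.

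The light items alone ensure $\mu'\ge b/2$ on $[0,2]$. So for $|x-k|\le b^{2/3}$ we have $|t(x)-1|\le2b^{-1/3}=o(1/\ell)$. Uniformly in this range, in the notation of Section 8, $m\sim3b/2$ and the heavy items have $\nu$-probability $1/3+o(1)$. Hence $\mathrm{Var}_\nu u\sim2\ell^2/9$. The normalized time in (8) is $\Lambda t(x)\sim\Lambda$, so

$$|h''(x)|\sim\frac{2\ell^2/9}{\Lambda\cdot3b/2}\sim\frac4{27}\cdot\frac{\ell}{bk}.$$

By concavity, $D(x)\ge0$ for $x\ge0$. For $x<0$, inequality (7) gives $D(x)\ge-|x|/k$, and this range contributes at least $-1/k$ to $ED(Y)$. Finally,

$$E\big[(Y-k)^2\,1_{|Y-k|\le b^{2/3}}\big]\sim b.$$

Therefore $ED(Y)\ge(\frac2{27}-o(1))\,\ell/k$, and (12) proves the lemma. ∎

## 10 Proof of Theorem 4

The upper bound on $L$ is part of Theorem 3, and Lemma 6 supplies the extremal example. It remains to prove the lower bound on $L$. When $v$ is small, it follows from Theorem 3. When $v$ is large, $V$ is nearly constant over the typical range of $Y$, and we use Lemma 5.

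If $v<1$ or $\sqrt v\le U/10$, then $\sqrt{v/(2\pi)}\le1+\frac2{27}U$, and Theorem 3 suffices. Assume from now on that

$$\sqrt v\ge\max(1,U/10).\tag{13}$$

In particular $U=\ln(k/v)$. By (12), we need an upper bound on $ED(Y)$. Write $y=x-k$.

For every real $x$ we have $D(x)\le h(k)|y|/k$. For $y>0$ this follows from monotonicity and the first part of (7), and for $y<0$ from the second part. Moreover,

$$E\big[|Y-k|\,1_{|Y-k|>v/2}\big]\le\frac{E(Y-k)^2}{v/2}=2.\tag{14}$$

Thus the range $|y|>v/2$ contributes at most $2h(k)/k$.

Let $|y|\le v/2$, and let $\xi$ lie between $k$ and $x$. By (1) and the monotonicity of $h(\xi)/\xi$,

$$V(\xi)\ge v-|y|,\qquad\frac{h(\xi)}{\xi}\le\frac{h(k)}{k-|y|},\qquad\ln\frac{\xi}{V(\xi)}\le U+\ln3.\tag{15}$$

We have $v\le k$, and $(1-s)^{-2}\le1+6s$ for $0\le s\le1/2$. Lemma 5 therefore gives

$$|h''(\xi)|\le\frac{h(k)K^*}{kv}\Big(1+\frac{6|y|}{v}\Big),\qquad K^*=\frac4{27}U+C\ln(U+2).$$

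By Taylor's formula and $6E|Z|^3<10$,

$$ED(Y)\le\frac{h(k)}{k}\Big(2+\frac{K^*}{2}\Big(1+\frac{10}{\sqrt v}\Big)\Big).$$

Assumption (13) implies $K^*/\sqrt v\le C$. Substituting into (12),

$$h(k)-L\le\frac{h(k)}{k}\Big(\frac2{27}U+C\ln(U+2)\Big).$$

Since $U\le\ln k$ and $h(k)\le1$, this bound matches Lemma 6, and the theorem is proved. ∎

**Proof of Theorem 1(b):** By part (a) it suffices to show that $|Eg_I(Y)-g_I(k)|\le C(1+U)$ for every $I$. If $v<1$, this follows from the Lipschitz property. Let $v\ge1$ and consider the remainder

$$g_I(k+y)-g_I(k)-g_I'(k)\,y.$$

Its absolute value is always at most $|y|$. For $|y|\le v/2$ it is at most $C(1+U)y^2/v$, by Lemma 5 and (15). Taking expectations at $y=Y-k$ and using (14) gives the bound.

For the traffic of Lemma 6 we have $h(k)-L=\sum_i\lambda_i(p_i(k)-\pi_i)$, with every $\lambda_i\le(1+o(1))/k$. Hence $\sum_i|\pi_i-p_i(k)|\ge(\frac2{27}-o(1))\ln k$. ∎

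## References

[BB] F. Baccelli, P. Brémaud: Elements of Queueing Theory, 2nd edition. Springer, 2003.

[Be] C. Berthet: Approximation of LRU caches miss rate: application to power-law popularities. arXiv:1705.10738.

[Bi] A. Bikelis: Estimates of the remainder in the central limit theorem. Litovsk. Mat. Sb. 6, 1966.

[CS] L. H. Y. Chen, Q.-M. Shao: A non-uniform Berry–Esseen bound via Stein's method. Probab. Theory Related Fields 120, 2001.

[CTW] H. Che, Y. Tung, Z. Wang: Hierarchical Web caching systems: modeling, design and experimental results. IEEE J. Sel. Areas Commun. 20(7), 2002.

[DFMSZ] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang: Simple analysis of priority sampling. arXiv:2308.05907.

[DLT] N. Duffield, C. Lund, M. Thorup: Priority sampling for estimation of arbitrary subset sums. J. ACM 54(6), 2007.

[F] R. Fagin: Asymptotic miss ratios over independent references. J. Comput. Syst. Sci. 14, 1977.

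[FRR] C. Fricker, P. Robert, J. Roberts: A versatile and accurate approximation for LRU cache performance. arXiv:1202.3974.

[GLM] M. Garetto, E. Leonardi, V. Martina: A unified approach to the performance analysis of caching systems. ACM Trans. Model. Perform. Eval. Comput. Syst. 1, 2016.

[JNT] B. Jiang, P. Nain, D. Towsley: On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. ACM Trans. Model. Perform. Eval. Comput. Syst. 3, 2018.

[OGS] F. Olmos, C. Graham, A. Simonian: Cache miss estimation for non-stationary request processes. Stochastic Systems 8, 2018.

[PIC] G. Paschos, G. Iosifidis, G. Caire: Cache optimization models and algorithms. arXiv:1912.12339.

[R1] B. Rosén: Asymptotic theory for successive sampling with varying probabilities without replacement, I and II. Ann. Math. Statist. 43, 1972.

[R2] B. Rosén: On inclusion probabilities for order πps sampling. J. Statist. Plann. Inference 90, 2000.

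[S] M. Szegedy: Near optimality of the priority sampling procedure. ECCC Report TR05-001, 2005.

[Y] Q. Yan: Mechanism design via correlation gap. SODA 2011.
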